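\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,fullpage,hyperref}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Decision trees are learnable from most product distributions,\\ however biased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Teng showed that decision trees can be learned in polynomial time from random examples when the biases of a product distribution are randomly perturbed. They require every bias to be at least a constant $c$ away from $0$ and $1$, and their polynomial has degree of order $(1/c)\log(1/c)$. We remove this requirement. The biases may be arbitrary, and each is perturbed only by a small relative amount, so rare features stay rare. In this model we PAC-learn size-$s$ trees to error $\eps$ in time $\poly(n)\,(s/\eps)^{O(\sqrt{\log(1/\eps)})}$, and learn them agnostically in time $\poly(n)\,(s/\eps)^{O(\log(1/\eps))}$. Both bounds are polynomial for every fixed $\eps$. For polynomial size and inverse-polynomial error the first is $n^{O(\sqrt{\log n})}$, where the previous bound was $n^{O(\log n)}$. In the setting of Kalai and Teng, both algorithms run in time polynomial in $n$, $s$ and $1/\eps$, and the degree falls to $O(\log(1/c))$. Statistical query lower bounds show that this degree and the agnostic exponent are optimal up to constant factors.
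\end{abstract}

\section{Introduction}

Many Boolean features are almost always zero: a given word seldom occurs in a document, and a given item is seldom in a basket. A decision tree over such features may ask a long sequence of questions before it hears a single ``yes.'' Fourier algorithms for learning trees usually begin by cutting the tree at logarithmic depth, and on sparse data this step discards almost everything. Accordingly, the smoothed learning theorem of Kalai and Teng \cite{KT} assumes that each bit takes each value with constant probability. We show that smoothing continues to help without this assumption, even when the biases range over many orders of magnitude.

\subsection{Related work}

In the PAC model \cite{Val}, Ehrenfeucht and Haussler \cite{EH} learn size-$s$ trees under any distribution in time $n^{O(\log s)}$. With membership queries, polynomial time is possible. This was shown by Kushilevitz and Mansour \cite{KM} for the uniform distribution, by Bshouty \cite{Bsh} for all distributions, and by Gopalan, Kalai and Klivans \cite{GKK} for agnostic learning under the uniform distribution.

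Following the smoothed analysis of Spielman and Teng \cite{ST}, Kalai and Teng \cite{KT} replaced the queries by a random perturbation of the distribution. Their biases start in $[2c,1-2c]$ and are shifted by independent uniform amounts in $[-c,c]$. Their proof uses coefficients of degree $\Theta(c^{-1}\log(s/\eps))$ and gives time $\poly(n/\delta)(s/\eps)^{O(c^{-1}\log(1/c))}$, where $\delta$ is the failure probability. Kalai, Samorodnitsky and Teng \cite{KST} extended the result to DNF formulas and to agnostic learning of trees, and Feldman \cite{Fel12} gave a simpler algorithm for DNF. These results also assume constant-bounded biases. Later work studies greedy heuristics in the same model \cite{BDM,BLQT}, and juntas under Markov random fields with perturbed external fields \cite{CK}.

Less is known when the biases are unrestricted. Polynomial regression applies to every product distribution \cite{BOW}, and it learns a single conjunction agnostically in time $n^{O(\log(1/\eps))}$; see also \cite{FK}. For trees its exponent grows with $\log s$, because a tree can compute a parity of $\log s$ bits. A recent analysis of top-down induction under arbitrary product distributions \cite{MGBH} uses queries and gives bounds exponential in the depth. For PAC learning from random examples with unrestricted biases, smoothed or not, we know of no earlier general bound better than $n^{O(\log s)}$, even at constant error.

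\subsection{Main result}

For $\mu\in(0,1)^n$, let $\cP_\mu$ be the product distribution on $\cube$ with mean $\mu$. Let $\sigma\in(0,1]$. We call a random vector $\mu$ {\em $\sigma$-smoothed} if
\[
\ln\frac{\mu_i}{1-\mu_i}=\bar\theta_i+\Delta_i\qquad(i=1,\dots,n),
\]
where the $\bar\theta_i$ are arbitrary fixed reals and the $\Delta_i\in[-2,2]$ are independent, each with density at most $1/\sigma$. For example, an adversary may choose any biases at all, after which the odds of each bit are changed by a random amount of at most one percent. The learner is not told $\bar\theta$ or $\mu$.

To cover bounded and unbounded biases together, let $\rho\in[0,1/2]$ be any number such that $\mu\in[\rho,1-\rho]^n$ always holds. {\em The choice $\rho=0$ is always allowed.} With logarithms to base two, put
\begin{equation}\label{eq:R}
\Lambda=\min\{s,1/\rho\},\qquad
R=1+\frac{\log(1/\eps)\,\log\Lambda}{\log(s/\eps)}\ \le\ 1+\min\Bigl\{\log\frac1\eps,\ \log s,\ \log\frac1\rho\Bigr\}.
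\end{equation}
The algorithms are given $s\ge2$, $\eps,\delta\in(0,1/2)$, $\sigma$ and $\rho$. All hidden constants are absolute, and the time bounds also bound the number of examples.

\begin{theorem}\label{th:pac}
There is an algorithm with the following guarantee. Fix any $f:\cube\to\{-1,1\}$ computed by a decision tree of size at most $s$, and let $\mu$ be $\sigma$-smoothed. Given independent examples $(x,f(x))$ with $x\sim\cP_\mu$, the algorithm runs in time
\[
\poly(n/\delta)\cdot(s/\eps)^{O(\sqrt R+\log(1/\sigma))}.
\]
With probability at least $1-\delta$ over $\mu$, the examples and its own coins, it outputs a polynomial threshold function $h$ with $\Pr_{x\sim\cP_\mu}[h(x)\ne f(x)]\le\eps$.
\end{theorem}

The labels need not come from a tree if we are willing to replace $\sqrt R$ by $R$.

\begin{theorem}\label{th:agn}
There is an algorithm with the following guarantee. Fix any $F:\cube\to[-1,1]$, and let $\mu$ be $\sigma$-smoothed. Given independent examples $(x,y)$ with $x\sim\cP_\mu$, $y\in\{-1,1\}$ and $\E[y\mid x]=F(x)$, the algorithm runs in time
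\[
\poly(n/\delta)\cdot(s/\eps)^{O(R+\log(1/\sigma))}.
\]
With probability at least $1-\delta$, it outputs a circuit $h$ such that $\Pr[h(x)\ne y]\le\Pr[f(x)\ne y]+\eps$ for every decision tree $f$ of size at most $s$.
\end{theorem}

The model of \cite{KT} is a special case. If $\bar\mu_i\in[2c,1-2c]$ is shifted uniformly within $[-c,c]$, its log-odds move by at most $\ln3$ and have density at most $1/(8c)$. We may therefore take $\sigma=\rho=c$. Hence Theorem~\ref{th:pac} contains the main theorem of \cite{KT}, and Theorem~\ref{th:agn} contains the agnostic theorem of \cite{KST}. The table compares PAC running times for $s=\poly(n)$ and constant $\delta$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Biases & Error & Earlier bound & Theorem~\ref{th:pac}\\
\hline
arbitrary, $\sigma$ constant & constant & $n^{O(\log n)}$ \cite{EH} & $\poly(n)$\\
arbitrary, $\sigma$ constant & $1/\poly(n)$ & $n^{O(\log n)}$ \cite{EH} & $n^{O(\sqrt{\log n})}$\\
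model of \cite{KT} & $1/\poly(n)$ & $n^{O(c^{-1}\log(1/c))}$ \cite{KT} & $n^{O(\log(1/c))}$\\
\hline
\end{tabular}
\end{center}

In the last row $c$ need not be constant; for $c=1/\poly(\log n)$ the time is $n^{O(\log\log n)}$. We do not obtain polynomial time when the biases and the error are both polynomially small.

Our algorithms use the examples only to estimate expectations, so they are statistical query (SQ) algorithms \cite{Kea}. Say that an SQ learner has {\em cost} $Q$ if it asks for at most $Q$ expectations of $[-1,1]$-valued functions of $(x,y)$, each to within $1/Q$. For such learners the term $\log(1/\sigma)$ is needed in both theorems, and the term $R$ is needed in Theorem~\ref{th:agn}.

\begin{theorem}\label{th:lb}
The following bounds hold for SQ learners that succeed with probability at least $1/2$, even if they are told $\mu$.
\begin{enumerate}
\item[(a)] Let $k\ge2$ and $\sigma\in(0,1/2)$. There is a $\sigma$-smoothed $\mu\in[1/4,3/4]^n$, with $n=\poly(k/\sigma)$, for which PAC learning trees of size $s=2^k$ to error $1/4$ costs more than $s^{\frac12\log(1/\sigma)}$.
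\item[(b)] Let $k\ge1$, and let $m\ge2k$ be a power of two larger than a suitable absolute constant. There is a $1$-smoothed $\mu$ on $km$ bits, with biases $\Theta(1/m)$, for which agnostically learning trees of size $s=km/2+1$ to excess error $\eps=20^{-k}/4$ costs more than $m^{k/13}$.
\end{enumerate}
\end{theorem}

In part (b), $m^{k/13}=\Lambda^{\Omega(\log(1/\eps))}=(s/\eps)^{\Omega(R-1)}$. Thus on sparse smoothed data, agnostic learning of trees is strictly harder for SQ algorithms than PAC learning.

\subsection{The approach}

We work with the correlations $\E[y\prod_{i\in S}(x_i-\mu_i)]$, without normalizing them. The argument of \cite{KT} shows that a large coefficient can be found by adding one variable at a time. We adapt it to unnormalized correlations, for which the loss per variable depends on $\sigma$ alone. Next, following \cite{KST,Fel12}, we construct a bounded function whose low-degree correlations match those of the labels. This suffices for learning if the tree is approximated by a polynomial of low degree and small weight, the weight being the sum of the absolute coefficients. The main new step is to construct such polynomials for every product distribution (Lemma~\ref{lem:approx}).

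Assume that $1$ is the less likely value of each bit. A leaf requires a few bits to be $1$ and a possibly large set $B$ of bits to be $0$. Although $B$ is large, a random input usually has few ones in it. So the second requirement can be replaced by a low-degree polynomial in the number of those ones. Doing this for each leaf with error $\eps/s$ gives weight about $s^{\log s}$, which is no improvement on \cite{EH}.

Two observations reduce the weight. First, sort the variables into scales according to their biases. Within each scale, a typical path cannot contain zeros of large total bias unless it also contains many ones, and it cannot contain many ones at a very rare scale. The degree needed at a scale therefore falls as the cost of a variable rises, until it reaches $O(\log(1/\eps))$. This gives Theorem~\ref{th:agn}.

Second, PAC learning tolerates a constant error at every point. The leaves that contribute to the error at a given input have short descriptions, so there are few of them. Chebyshev polynomials suppress all of them together, and this gives the square root in Theorem~\ref{th:pac}.

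Chebyshev polynomials were used to obtain low-weight threshold representations of decision lists in \cite{KS}; see also \cite{PP}. Combining them with exact zeros at small integers goes back to \cite{KLS}. Our count of leaves is similar in spirit to the quantum query bound of Lin and Lin \cite{LL} for trees in which most answers can be guessed.

\section{Organization}

Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:key} contains the only part of the upper bounds that uses the perturbation. Section~\ref{sec:alg} presents the algorithm, derives Theorems~\ref{th:pac} and~\ref{th:agn} from the approximation lemma, and then proves that lemma. Section~\ref{sec:lb} proves Theorem~\ref{th:lb}, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, $\clip(t)=\max\{-1,\min\{1,t\}\}$ and $\sgn(0)=1$. For a vector $x$ and a set $S\subseteq N$, write $x_S=\prod_{i\in S}x_i$. A {\em prefix} of $S$ is a set of the form $S\cap\{1,\dots,i\}$ with $i\ge0$. Expectations over $x$ are taken under $\cP_\mu$. Put
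\[
v_i=\mu_i(1-\mu_i),\qquad \phi_S(x)=\prod_{i\in S}(x_i-\mu_i).
\]
The functions $\phi_S$ are orthogonal, with $|\phi_S|\le1$ and $\E[\phi_S^2]=v_S\le1$. For $F:\cube\to[-1,1]$, define the {\em correlation} $C_F(S)=\E[F\phi_S]$. The usual Fourier coefficient is $C_F(S)/\sqrt{v_S}$, so Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_S C_F(S)^2\le1.
\end{equation}

Identify $F$ with its multilinear extension, and let $\partial_SF$ be its mixed partial derivative in the variables of $S$. Taylor expansion at $\mu$ reads $F=\sum_S\partial_SF(\mu)\,\phi_S$. Hence
\begin{equation}\label{eq:deriv}
C_F(S)=v_S\,\partial_SF(\mu).
\end{equation}
The number $\partial_SF(\mu)$ depends only on the coordinates of $\mu$ outside $S$. For $i\in S$, the number $\partial_{S\setminus\{i\}}F(\mu)$ is an affine function of $\mu_i$ with slope $\partial_SF(\mu)$.

The {\em weight} of a polynomial $q=\sum_Sq_S\phi_S$ is $\|q\|=\sum_S|q_S|$. It is subadditive, and it is multiplicative over polynomials in disjoint sets of variables. In particular, $\|x_S\|=\prod_{i\in S}(1+\mu_i)\le2^{|S|}$.

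We use the following extension of the Kushilevitz--Mansour algorithm. We apply it only to functions that the learner has built itself.

\begin{lemma}[\cite{KST}; stated as the EKM algorithm in \cite{Fel12}]\label{lem:km}
There is an algorithm that takes any $\mu\in(0,1)^n$, numbers $\gamma,\delta'>0$, and an oracle for $g:\cube\to[-1,1]$, and runs in time $\poly(n,1/\gamma,\log(1/\delta'))$. With probability at least $1-\delta'$, it outputs a list containing every $S$ with $|C_g(S)|/\sqrt{v_S}>\gamma$, and hence every $S$ with $|C_g(S)|>\gamma$.
\end{lemma}

\subsection{Decision trees}

Each internal node of a decision tree queries a bit and has a $0$-branch and a $1$-branch. We may assume that no path queries a bit twice. Size means the number of leaves. For a leaf $\ell$, let $f_\ell\in\{-1,1\}$ be its label, and let $A_\ell$ and $B_\ell$ be the sets of variables at which its path takes the $1$-branch and the $0$-branch, respectively. In a tree of size at most $s$ we have $|B_\ell|\le s$. Let $\ell(x)$ be the leaf reached by $x$. The probability of reaching $\ell$ is
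\[
\pi_\ell=\prod_{i\in A_\ell}\mu_i\prod_{i\in B_\ell}(1-\mu_i),
\]
and these probabilities sum to $1$ for every $\mu$.

\section{Fourier properties under relative perturbations}\label{sec:key}

The next lemma says that the prefixes of a set with large correlation are unlikely to have very small correlation. It follows the plan of Lemmas~2 and~4 of \cite{KT}, but the bound does not involve the biases.

\begin{lemma}\label{lem:prefix}
Fix $F:\cube\to[-1,1]$, an integer $k\ge1$ and $\alpha,\beta>0$. Let $\mu$ be $\sigma$-smoothed. The probability that some set $U$ with $|U|\le k$ and $|C_F(U)|\ge\beta$ has a prefix $S$ with $|C_F(S)|\le\alpha$ is at most
\[
\alpha^{1/2}\beta^{-5/2}(5e^8/\sigma)^k.
\]
\end{lemma}

The proof rests on a one-dimensional estimate.

\begin{lemma}\label{lem:one}
Let $\mu$ be $\sigma$-smoothed, fix $i\in N$ and $t\in\mathbb R$, and let $X=\min\{1,|\mu_i-t|/v_i\}$. Then $\E[X^{-1/2}]\le5/\sigma$.
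\end{lemma}

\begin{proof}
We claim that $\Pr[X\le\eta]\le4\eta/\sigma$ for all $\eta>0$. We may assume $\eta\le1/4$. If $X\le\eta$, then $t=\mu_i+\xi v_i$ with $|\xi|\le\eta$. The two numbers
\[
\frac t{\mu_i}=1+\xi(1-\mu_i),\qquad\frac{1-t}{1-\mu_i}=1-\xi\mu_i
\]
are at least $1/2$ and differ by $|\xi|$, so their natural logarithms differ by at most $2\eta$. Thus $t\in(0,1)$, and the log-odds of $\mu_i$ are within $2\eta$ of those of $t$. This confines $\Delta_i$ to a fixed interval of length $4\eta$, which proves the claim. Therefore
\[
\E[X^{-1/2}]\le1+\int_1^\infty\Pr[X\le u^{-2}]\,du\le1+4/\sigma\le5/\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
Let $\bar v_i$ be the value of $v_i$ when $\Delta_i=0$. The derivative of $\ln v_i$ with respect to the log-odds is $1-2\mu_i$, so $e^{-2}\le v_i/\bar v_i\le e^2$. Call a set $U$ with $|U|\le k$ {\em live} if
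\[
e^{2|U|}\,\bar v_U\,|\partial_UF(\mu)|\ge\beta.
\]
By \eqref{eq:deriv}, every such set with $|C_F(U)|\ge\beta$ is live, and every live set has $|C_F(U)|\ge e^{-4k}\beta$. By \eqref{eq:parseval}, there are always at most $e^{8k}\beta^{-2}$ live sets.

Fix $U=\{i_1<\dots<i_d\}$ with $d\le k$, and let $U_l=\{i_1,\dots,i_l\}$. Condition on the coordinates of $\mu$ outside $U$. These decide whether $U$ is live; suppose that it is. Reveal $\mu_{i_d},\dots,\mu_{i_1}$ in this order. Just before $\mu_{i_l}$ is revealed, $\partial_{U_l}F(\mu)$ is already determined, and by downward induction it is almost surely nonzero. Thus
\[
\partial_{U_{l-1}}F(\mu)=(\mu_{i_l}-t_l)\,\partial_{U_l}F(\mu)
\]
for a number $t_l$ that is also already determined. By \eqref{eq:deriv},
\[
\frac{|C_F(U_{l-1})|}{|C_F(U_l)|}=\frac{|\mu_{i_l}-t_l|}{v_{i_l}}.
\]
Let $X_l$ be the minimum of this ratio and $1$. Applying Lemma~\ref{lem:one} at each step gives $\E[\prod_lX_l^{-1/2}]\le(5/\sigma)^k$.

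Every prefix $S$ of $U$ has $|C_F(S)|\ge|C_F(U)|\prod_lX_l$. So $U$ can witness the event in the lemma only if $\prod_lX_l\le\alpha/\beta$. By Markov's inequality, this has conditional probability at most $(\alpha/\beta)^{1/2}(5/\sigma)^k$. Now sum over $U$ and use $\sum_U\Pr[U\text{ is live}]\le e^{8k}\beta^{-2}$.
\end{proof}

\section{Algorithm}\label{sec:alg}

One algorithm serves both theorems. Step~2 is the search of \cite{KT}, and Step~3 is a version of the fitting procedure of \cite{Fel12}. The extra test $\sgn(P)$ in the agnostic case is a device from agnostic boosting \cite{KK,Fel10}. Every estimate is made from fresh examples.

\begin{center}
\fbox{\parbox{5.9in}{
Algorithm {\sc Search-and-Fit}.

Inputs: examples $(x,y)$, a degree $k$, and thresholds $0<\alpha\le\beta<1$.
\begin{enumerate}
\item Estimate $\mu$ by $\tilde\mu\in(0,1)^n$ with $\sum_i|\mu_i-\tilde\mu_i|\le\alpha/10$. Let $\tilde\phi_S=\prod_{i\in S}(x_i-\tilde\mu_i)$.
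\item Let $\cS_0=\{\emptyset\}$. For $d=1,\dots,k$, build $\cS_d$ as follows. For each $S\in\cS_{d-1}$ and $i\notin S$, estimate $\E[y\tilde\phi_{S\cup\{i\}}]$ to within $\alpha/10$, and put $S\cup\{i\}$ in $\cS_d$ if the estimate has magnitude at least $\alpha/2$. Let $\cS=\cS_0\cup\dots\cup\cS_k$.
\item Start with $P=0$ and repeat:
\begin{enumerate}
\item Let $g=\clip(P)$. Apply Lemma~\ref{lem:km} to $g$, with mean $\tilde\mu$ and $\gamma=\beta/2$, to get a list $\cK$.
\item Let $\Psi=\{\tilde\phi_S:S\in\cS\cup\cK\}$. In the agnostic case, add $\sgn(P)$ to $\Psi$.
\item Estimate $\E[(y-g)\psi]$ to within $\beta$ for each $\psi\in\Psi$. If every estimate has magnitude below $2\beta$, go to Step~4. Otherwise pick a $\psi$ for which this fails, and add $\pm\beta\psi$ to $P$, using the sign of its estimate.
\end{enumerate}
\item Output $h=\sgn(P)$.
\end{enumerate}
}}
\end{center}

The parameters are chosen according to the following lemma. It holds for every product distribution, with no perturbation.

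\begin{lemma}\label{lem:approx}
Let $\mu\in(0,1)^n\cap[\rho,1-\rho]^n$, $s\ge2$ and $\eps\in(0,1/2)$, and let $R$ be as in \eqref{eq:R}. Let $f$ be computed by a decision tree of size at most $s$. For each of the following conditions, there is a polynomial $q$ of degree $O(\log(s/\eps))$ that satisfies it.
\begin{enumerate}
\item[(a)] $\E|f-q|\le\eps$ and $\|q\|\le(s/\eps)^{O(R)}$.
\item[(b)] $\E\bigl[(|f-q|-\tfrac12)_+\bigr]\le\eps$ and $\|q\|\le(s/\eps)^{O(\sqrt R)}$.
\end{enumerate}
\end{lemma}

We first derive the two theorems from it.

\begin{proof}[Proof of Theorems~\ref{th:pac} and~\ref{th:agn}]
In the PAC case set $F=f$. Let $k$ and $W\ge1$ be the degree and weight bounds of Lemma~\ref{lem:approx} at accuracy $\eps/8$, using part (b) for Theorem~\ref{th:pac} and part (a) for Theorem~\ref{th:agn}. Replacing $\eps$ by $\eps/8$ multiplies $R$ by at most $4$. Set
\[
\beta=\frac{\eps}{16W},\qquad\alpha=\frac{\delta^2\beta^5}{4}\Bigl(\frac{\sigma}{5e^8}\Bigr)^{2k}.
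\]
The event in Lemma~\ref{lem:prefix} then has probability at most $\delta/2$. Call a run {\em good} if that event does not occur, every estimate has the stated accuracy, and every call to Lemma~\ref{lem:km} succeeds. We analyze a good run, and then bound the probability that a run is not good.

{\em The search.} We have $|\tilde\phi_S-\phi_S|\le\alpha/10$ pointwise, so each estimate in Step~2 is within $\alpha/5$ of the corresponding $C_F(S)$. Every nonempty set in $\cS$ thus has $|C_F(S)|\ge0.3\alpha$, and $|\cS|=O(\alpha^{-2})$ by \eqref{eq:parseval}. If $|U|\le k$ and $|C_F(U)|\ge\beta$, then all prefixes of $U$ have correlation above $\alpha$ in magnitude. By induction on their size they all enter $\cS$, and so $U\in\cS$.

The distributions $\cP_\mu$ and $\cP_{\tilde\mu}$ are within $\alpha/10$ in total variation. Hence $C_g(S)$ changes by at most $3\alpha/10$ when $\mu$ is replaced by $\tilde\mu$. It follows that $\cK$ contains every $S$ with $|C_g(S)|\ge\beta$.

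{\em Termination.} Let $\Gamma(t)=\int_0^t\clip(u)\,du$ and $\Phi(P)=\E[\Gamma(P)-yP]$. Then $\Phi(0)=0$, and $\Phi\ge-1/2$ because $\Gamma(t)\ge|t|-1/2$. An update has $\pm\E[(y-g)\psi]\ge\beta$ and $|\psi|\le1$. Since $\clip$ is $1$-Lipschitz,
\[
\Phi(P\pm\beta\psi)\le\Phi(P)\mp\beta\E[(y-g)\psi]+\beta^2/2\le\Phi(P)-\beta^2/2.
\]
So there are at most $\beta^{-2}$ updates. The value $P(x)$ can be computed by replaying them, in $O(n\beta^{-2})$ arithmetic operations.

A good run therefore makes $\poly(n,1/\alpha)$ estimates and calls. Each estimate is the mean of a quantity bounded by $2$. By Hoeffding's inequality and a union bound, all estimates and calls can be made to succeed with probability $1-\delta/2$ in total time $\poly(n,1/\alpha)$. We stop any run that exceeds this time. By the choice of $\alpha$, this is the claimed time bound, and a run is good with probability at least $1-\delta$.

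{\em Accuracy.} At the end of a good run,
\begin{equation}\label{eq:match}
|\E[(y-g)\phi_S]|\le4\beta\qquad\text{whenever }|S|\le k.
\end{equation}
Indeed, for $S\in\cS\cup\cK$ the stopping rule gives the bound $3\beta+\alpha/5$. For the other sets, both $|C_F(S)|$ and $|C_g(S)|$ are below $\beta$. By \eqref{eq:match}, every $q$ of degree at most $k$ and weight at most $W$ satisfies $|\E[(y-g)q]|\le4\beta W=\eps/4$.

For Theorem~\ref{th:pac}, take $q$ from part (b). Since $|g|\le1$, we have $f-g=f\cdot|f-g|$. Also $fq\ge1-|f-q|$. Hence, pointwise,
\[
\tfrac12|f-g|=(f-g)q+|f-g|\bigl(\tfrac12-fq\bigr)\le(f-g)q+2\bigl(|f-q|-\tfrac12\bigr)_+.
\]
Taking expectations gives $\E|f-g|\le2(\eps/4+\eps/4)=\eps$. Wherever $h\ne f$ we have $|f-g|\ge1$, so $h$ has error at most $\eps$. In this case $P$ is a polynomial.

For Theorem~\ref{th:agn}, let $f$ be any tree of size at most $s$, and take $q$ from part (a). Then
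\[
|\E[(y-g)f]|\le\eps/4+2\E|f-q|\le\eps/2.
\]
The stopping rule applies to $h=\sgn(P)$, and $gh=|g|\ge gf$. Therefore
\[
\E[yh]\ge\E[gh]-3\beta\ge\E[gf]-3\beta\ge\E[yf]-\eps.
\]
The theorem follows because $\Pr[h\ne y]=(1-\E[yh])/2$, and likewise for $f$.
\end{proof}

It remains to prove Lemma~\ref{lem:approx}. We need two facts about univariate polynomials.

\begin{lemma}\label{lem:newton}
Let $p$ be a polynomial of degree $d$ with $|p(u)|\le1$ for $u=0,1,\dots,d$. Then $|p(u)|\le3^u$ for every integer $u\ge0$. Moreover, if $B\subseteq N$ has $|B|\le MY$, where $M\ge0$ and $Y\ge1$, then the function $p(\sum_{i\in B}x_i)$ on $\cube$ has weight at most $Y^de^{4M}$.
\end{lemma}

\begin{proof}
Newton's formula gives $p(u)=\sum_{l\le d}c_l\binom ul$, where $c_l$ is the $l$th forward difference of $p$ at $0$. Thus $|c_l|\le2^l$, and the first claim follows from the binomial theorem. When $u=\sum_{i\in B}x_i$, the number $\binom ul$ is the sum of $x_S$ over the $l$-element subsets $S$ of $B$. So the weight is at most $\sum_{l\le d}4^l(MY)^l/l!\le Y^de^{4M}$.
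\end{proof}

For an integer $J\ge1$, let $I_J(u)=\prod_{l=1}^J(1-u/l)$. This polynomial equals $1$ at $0$ and vanishes at $1,\dots,J$. The next lemma gives up some of these zeros in exchange for a lower degree.

\begin{lemma}\label{lem:cheb}
For integers $1\le a\le J$, there is a polynomial $D_{a,J}$ of degree at most $\min\{J,9\sqrt{aJ}\}$ such that $D_{a,J}(0)=1$ and
\[
\sum_{u=1}^J\binom{u+a}{a}|D_{a,J}(u)|\le8^{-a}.
\]
\end{lemma}

\begin{proof}
If $J\le9\sqrt{aJ}$, take $I_J$. Otherwise let $b=\lceil2\sqrt{J/a}\rceil$, let $T_b$ be the Chebyshev polynomial of degree $b$, and put
\[
K(u)=\frac{J\,\bigl(1-T_b(1-2u/J)\bigr)}{2b^2u}.
\]
Since $T_b(1)=1$ and $T_b'(1)=b^2$, this is a polynomial of degree $b-1$ with $K(0)=1$. Since $|T_b|\le1$ on $[-1,1]$, we have $|K(u)|\le J/(b^2u)\le a/(4u)$ for $0<u\le J$.

Take $D_{a,J}=I_aK^{4a}$. Its degree is $a+4a(b-1)\le9\sqrt{aJ}$, and it vanishes at $1,\dots,a$. For an integer $u$ with $a<u\le J$ we have $|I_a(u)|=\binom{u-1}{a}$, so
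\[
\binom{u+a}{a}|D_{a,J}(u)|\le\Bigl(\frac{2eu}{a}\Bigr)^a\Bigl(\frac{eu}{a}\Bigr)^a\Bigl(\frac a{4u}\Bigr)^{4a}\le16^{-a}\,\frac{a^2}{u^2}.
\]
The sum of the right side over $u>a$ is at most $16^{-a}a\le8^{-a}$.
\end{proof}

Both $I_J$ and $D_{a,J}$ have degree at most $J$ and are bounded by $1$ on $\{0,\dots,J\}$, so Lemma~\ref{lem:newton} applies to them.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Replacing $x_i$ by $1-x_i$ changes each $\phi_S$ by at most a sign, so we may assume that $\mu_i\le1/2$ for all $i$. Let $j$ be the least power of two with $j\ge\log(1/\eps)+2$, and let $L$ be the least power of two with $L\ge j+\log s$. Then $4\le j=O(\log(1/\eps))$ and $j<L=O(\log(s/\eps))$. Put
\[
r=\log(L/j),\qquad r'=\max\{r,\lfloor\log\log\Lambda\rfloor\}.
\]
These are integers, and $2^{r'}\le L$ because $\log\Lambda\le\log s$.

Let $w_i=\log(1/\mu_i)\ge1$. The {\em scale} of variable $i$ is $\min\{\lfloor\log w_i\rfloor,r'\}$. Let $V_t$ be the set of variables of scale $t$. We also use a coarser partition into {\em groups}: $G_t=V_t$ for $0\le t<r$, and $G_r=V_r\cup\dots\cup V_{r'}$.

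\medskip
{\em Step 1: typical leaves.} For a leaf $\ell$, define
\[
m_t=m_t(\ell)=|A_\ell\cap G_t|+j+r-t\quad(0\le t<r),\qquad m_r=2j.
\]
Call $\ell$ {\em typical} if $\pi_\ell\ge2^{-L}$ and
\begin{equation}\label{eq:mass}
\sum_{i\in B_\ell\cap G_t}\mu_i\le2m_t\qquad\text{for all }0\le t\le r.
\end{equation}
If $\pi_\ell\ge2^{-L}$, then $\sum_{i\in A_\ell}w_i\le L$. In that case $|A_\ell|\le L$, $|A_\ell\cap G_r|\le j$, and
\begin{equation}\label{eq:budget}
|A_\ell\cap V_t|\le a_t:=L/2^t,\qquad\sum_{t<r}2^tm_t\le L+j2^r+2^{r+1}\le3L.
\end{equation}
Note that $a_r,\dots,a_{r'}$ are distinct powers of two between $1$ and $j$.

The leaves with $\pi_\ell<2^{-L}$ have total probability at most $s2^{-L}\le2^{-j}$. Every other leaf satisfies $m_t\ge|A_\ell\cap G_t|+j+r-t$ for all $t\le r$. Fix $t$, and halve the bias of every variable in $G_t$. Since $(1-\mu_i/2)/(1-\mu_i)\ge e^{\mu_i/2}$, the probability of any such leaf that violates \eqref{eq:mass} at $t$ is multiplied by at least
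\[
2^{-|A_\ell\cap G_t|}e^{m_t}\ge e^{j+r-t}.
\]
The new leaf probabilities still sum to $1$, so these leaves originally had total probability at most $e^{-(j+r-t)}$. Summing over $t$ gives
\begin{equation}\label{eq:atyp}
\Pr[\ell(x)\text{ is not typical}]\le2^{-j}+2e^{-j}\le3\cdot2^{-j}.
\end{equation}

{\em Step 2: the polynomial.} Fix a typical leaf $\ell$. For $t\le r$, let $u_t=u_t(\ell,x)$ be the number of ones of $x$ in $B_\ell\cap G_t$. For $r\le t\le r'$, let $z_t$ be the number of ones of $x$ in $B_\ell\cap V_t$, so that $u_r=z_r+\dots+z_{r'}$. Set $J_t=100m_t$ and $J=J_r=200j$. Define
\[
q_\ell=x_{A_\ell}\cdot\prod_{t<r}I_{J_t}(u_t)\cdot H_\ell,\qquad
H_\ell=\begin{cases}I_J(u_r)&\text{for part (a),}\\[2pt]\prod_{t=r}^{r'}D_{a_t,J}(z_t)&\text{for part (b),}\end{cases}
\]
and let $q=\sum_{\ell\text{ typical}}f_\ell\,q_\ell$. The factors of $q_\ell$ involve disjoint sets of variables. If $x$ reaches $\ell$, then $q_\ell(x)=1$. By Lemma~\ref{lem:newton}, $|I_{J_t}(u_t)|\le3^{u_t}$, and $|H_\ell|\le3^{u_r}$ in both parts.

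\medskip
{\em Step 3: degree and weight.} The factor $x_{A_\ell}$ has degree at most $L$ and weight at most $2^L$. Let $Y_t=2^{2^{t+1}}$. A variable of scale $t<r'$ has $\mu_i>1/Y_t$. So for $t<r$, \eqref{eq:mass} gives $|B_\ell\cap G_t|\le2m_tY_t$. By Lemma~\ref{lem:newton},
\[
\log\|I_{J_t}(u_t)\|\le2^{t+1}J_t+8m_t\log e=O(2^tm_t).
\]
By \eqref{eq:budget}, the factors with $t<r$ together have degree $O(L)$ and weight $2^{O(L)}$.

Next, $|B_\ell\cap G_r|\le4j\Lambda$. This holds because $|B_\ell|\le s$, and because \eqref{eq:mass} gives $\rho\,|B_\ell\cap G_r|\le4j$. In part (a), then, $H_\ell$ has degree $O(j)$, and Lemma~\ref{lem:newton} gives
\[
\log\|H_\ell\|=O(j\log\Lambda)=O\bigl(R\log(s/\eps)\bigr).
\]

In part (b), $H_\ell$ has degree at most $\sum_{t=r}^{r'}9\sqrt{a_tJ}=O(j)$. For $r\le t\le r'$ we have $|B_\ell\cap V_t|\le4jY_t$. This follows from \eqref{eq:mass} when $t<r'$, and from $\Lambda\le Y_{r'}$ when $t=r'$. Hence
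\[
\log\|D_{a_t,J}(z_t)\|\le9\sqrt{a_tJ}\cdot2^{t+1}+16j\log e=O\bigl(\sqrt{Lj2^t}\bigr).
\]
These bounds grow geometrically with $t$, and $2^{r'}\le\max\{L/j,\log\Lambda\}$. Therefore
\[
\log\|H_\ell\|=O\bigl(L+\sqrt{Lj\log\Lambda}\bigr)=O\bigl(\sqrt R\,\log(s/\eps)\bigr).
\]
Summing over at most $s$ leaves gives the stated degree and weight of $q$ in both parts.

\medskip
{\em Step 4: inputs with too many ones.} Say that $x$ {\em overflows} a typical leaf $\ell$ if $u_t>J_t$ for some $t\le r$. Let $Z_1(x)$ be the sum of $|q_\ell(x)|$ over the typical leaves that $x$ overflows.

Fix a typical $\ell$. The ratio $\Pr[u_t=u]/\Pr[u_t=0]$ is the $u$th elementary symmetric polynomial in the odds $\mu_i/(1-\mu_i)\le2\mu_i$, for $i\in B_\ell\cap G_t$. By \eqref{eq:mass} it is at most $(4m_t)^u/u!$. Hence
\begin{equation}\label{eq:tail}
\frac{\E[3^{u_t}]}{\Pr[u_t=0]}\le e^{12m_t},\qquad
\frac{\E[3^{u_t}\one(u_t>J_t)]}{\Pr[u_t=0]}\le e^{-J_t}e^{12e\,m_t}\le e^{-60m_t}.
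\end{equation}
We have $\pi_\ell=\E[x_{A_\ell}]\prod_{t\le r}\Pr[u_t=0]$. So, by independence, $\E[|q_\ell|\one(u_t>J_t)]/\pi_\ell$ is a product of one ratio for each group, and \eqref{eq:tail} bounds these ratios as follows.
\begin{itemize}
\item Group $t$ contributes at most $e^{-60m_t}$.
\item Any other group $t'<r$ contributes at most $1+e^{-60m_{t'}}$, since $I_{J_{t'}}$ vanishes at $1,\dots,J_{t'}$. As $m_{t'}\ge j+r-t'$, the product of these contributions is at most $2$.
\item If $t\ne r$, group $r$ contributes at most $e^{24j}$.
\end{itemize}
Summing over $t$ and $\ell$, and using $\sum_\ell\pi_\ell=1$, we get
\begin{equation}\label{eq:over}
\E[Z_1]\le2e^{24j}\sum_{t\le r}e^{-60(j+r-t)}\le4e^{-36j}\le2^{-j}.
\end{equation}

{\em Step 5: the remaining leaves.} Let $Z_2(x)$ be the sum of $|q_\ell(x)|$ over the typical leaves $\ell\ne\ell(x)$ that $x$ does not overflow. Then
\[
|f(x)-q(x)|\le\one(\ell(x)\text{ is not typical})+Z_1(x)+Z_2(x).
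\]
By \eqref{eq:atyp} and \eqref{eq:over}, the first two terms have total expectation at most $4\cdot2^{-j}\le\eps$. It remains to show, for every $x$, that $Z_2(x)=0$ in part (a) and that $Z_2(x)\le1/2$ in part (b).

Fix $x$. A leaf that makes a nonzero contribution to $Z_2(x)$ must satisfy
\begin{equation}\label{eq:near}
x_{A_\ell}=1,\qquad u_t=0\text{ for all }t<r,\qquad1\le u_r\le J.
\end{equation}
Here $u_r\ge1$ because otherwise $x$ would reach $\ell$. In part (a) this forces $H_\ell=0$, so $Z_2(x)=0$.

For part (b), we claim that the number of typical leaves that satisfy \eqref{eq:near} and have given values $z_r,\dots,z_{r'}$ is at most $\prod_{t=r}^{r'}\binom{z_t+a_t}{a_t}$. To see this, follow the path to such a leaf. For each scale $t\ge r$, record the branches taken at the nodes that query a variable $i\in V_t$ with $x_i=1$. The resulting word has exactly $z_t$ zeros and, by \eqref{eq:budget}, at most $a_t$ ones. Append ones until it has exactly $a_t$ of them. There are $\binom{z_t+a_t}{a_t}$ possible results.

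These words determine the leaf. Start at the root, and suppose that the current node queries $i$. If $x_i=0$, the path takes the $0$-branch, since $x_{A_\ell}=1$. If $x_i=1$ and $i$ has scale $t<r$, it takes the $1$-branch, since $u_t=0$. Otherwise the branch is the next unread letter of the word for the scale of $i$. This proves the claim.

For a leaf satisfying \eqref{eq:near} we have $|q_\ell(x)|=\prod_t|D_{a_t,J}(z_t)|$, where the $z_t$ lie in $\{0,\dots,J\}$ and are not all zero. By the claim and Lemma~\ref{lem:cheb},
\[
Z_2(x)\le\prod_{t=r}^{r'}\Bigl(\sum_{z=0}^J\binom{z+a_t}{a_t}|D_{a_t,J}(z)|\Bigr)-1\le\prod_{t=r}^{r'}(1+8^{-a_t})-1\le e^{1/7}-1<\frac12,
\]
because the $a_t$ are distinct positive integers.
\end{proof}

\section{Lower bounds}\label{sec:lb}

We use the statistical dimension method of Blum et al.\ \cite{BFJ}, with the short argument of Sz\"or\'enyi \cite{Szo}. We include the proof because the target has to be fixed before $\mu$ is drawn.

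\begin{lemma}\label{lem:sq}
Let $Q\ge1$ and $M\ge24Q^3$, and fix $F_1,\dots,F_M:\cube\to[-1,1]$. Let $\mathcal E$ be an event of probability at least $5/6$ over $\mu$, on which $|\E[F_aF_b]|\le1/(2Q^2)$ for all $a\ne b$. For every SQ learner of cost $Q$ there are an index $a$, and a valid oracle for labels with $\E[y\mid x]=F_a(x)$, with the following property. With probability at least $2/3$, the event $\mathcal E$ holds and the output $h$ has $\E[yh]\le1/Q$.
\end{lemma}

\begin{proof}
Fix $\mu\in\mathcal E$ and the learner's coins. Say that $\psi:\cube\to[-1,1]$ {\em exposes} $a$ if $|\E[F_a\psi]|>1/Q$. Suppose that $\psi$ exposes $d$ indices, and add up the corresponding $F_a$ with the signs of their correlations. Cauchy--Schwarz gives $d^2/Q^2\le d+d^2/(2Q^2)$, so $d\le2Q^2$.

Write each query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. The oracle answers $\E[\psi_0]$ whenever this is within tolerance, and answers exactly otherwise. Consider the run in which all answers are $\E[\psi_0]$. Its functions $\psi_1$ and its output $h$ together expose at most $2Q^2(Q+1)\le M/6$ indices. For every other index this is the actual run, and $\E[yh]\le1/Q$. So for a uniformly random $a$, the stated event has probability at least $(5/6)^2>2/3$. Some fixed $a$ does at least as well.
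\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb}]
Both parts use $k$ blocks of $m$ variables, and a Reed--Solomon code of length $k$ and dimension $\lceil k/2\rceil$. Over a field of size $m'\ge k$, this code has at least $(m')^{k/2}$ words, and any two of them differ in more than $k/2$ positions.

(a) Let $m$ be the least power of two with $m\ge\max\{k,24\sigma^{-3}\}$, and use the field of size $m$. Take $\bar\theta=0$, and let each $\Delta_i$ be uniform on $[-\sigma/2,\sigma/2]$. Then $|1-2\mu_i|\le\sigma/4$. For a codeword $a$, let $F_a=\prod_{l=1}^k(-1)^{x_{l,a_l}}$, which is computed by a tree of size $2^k$. For $a\ne b$, the product $F_aF_b$ is a parity of more than $k$ bits, so $|\E[F_aF_b]|\le(\sigma/4)^k$. Lemma~\ref{lem:sq} applies with $Q=\sigma^{-k/2}=s^{\frac12\log(1/\sigma)}$. Error $1/4$ requires $\E[yh]\ge1/2>1/Q$, so the learner fails with probability at least $2/3$.

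(b) We let the position of a single $1$ in each block carry the information, an encoding used for hardness of learning by Daniely and Vardi \cite{DV}. Take $\bar\theta_i=-\ln m$, and let each $\Delta_i$ be uniform on $[-1/2,1/2]$. Index the variables of a block by $i\in\mathbb F_2^{\log m}$. For a nonzero $d\in\mathbb F_2^{\log m}$, let $\chi_{l,d}(x)=(-1)^{d\cdot i}$ if block $l$ contains exactly one $1$ and it is at position $i$. Otherwise let $\chi_{l,d}(x)=0$.

Let $p_l\in[e^{-\sqrt e},1]$ be the probability that block $l$ is all zero. Then
\[
\E[\chi_{l,d}]=\frac{p_l}{m}\sum_i(-1)^{d\cdot i}e^{\Delta_{l,i}}.
\]
The sum has mean zero over $\Delta$, and its terms are independent and bounded. Let $\mathcal E$ be the event that $|\E[\chi_{l,d}]|\le m^{-1/3}$ for all $l$ and all $d\ne0$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2km\,e^{-m^{1/3}}$, which is at most $1/6$ for large $m$.

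Use the field of size $m/2$, and identify its elements with distinct nonzero vectors of $\mathbb F_2^{\log m}$. For a codeword $a$, let $F_a=\prod_l\chi_{l,a_l}$. We have $\chi_{l,d}\chi_{l,d'}=\chi_{l,d+d'}$ for $d\ne d'$, and the blocks are independent. So on $\mathcal E$,
\[
|\E[F_a]|\le m^{-k/3},\qquad|\E[F_aF_b]|\le m^{-k/6}\quad(a\ne b).
\]
For large $m$, Lemma~\ref{lem:sq} therefore applies with $Q=m^{k/13}$.

Let $g_a(x)$ be the indicator that $x_{l,i}=0$ for all $(l,i)$ with $a_l\cdot i=1$. This is a conjunction of $km/2$ literals, so $f_a=2g_a-1$ is computed by a tree of size $km/2+1$. Moreover,
\[
\E[F_ag_a]=\prod_{l=1}^k\frac{p_l}{m}\sum_{i:\,a_l\cdot i=0}e^{\Delta_{l,i}}\ge\Bigl(\frac{e^{-\sqrt e-1/2}}{2}\Bigr)^k\ge20^{-k}.
\]
On $\mathcal E$ this gives $\E[yf_a]\ge2\cdot20^{-k}-m^{-k/3}\ge20^{-k}$. Excess error $\eps=20^{-k}/4$ then requires $\E[yh]\ge20^{-k}/2$, which exceeds $1/Q$ for large $m$. So the learner fails with probability at least $2/3$.
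\end{proof}

\section{Conclusions}\label{sec:conc}

Smoothed learning of decision trees does not require balanced features. After a constant relative perturbation of any product distribution, trees can be learned to any fixed accuracy in polynomial time, even agnostically. The exponent of the agnostic algorithm is optimal for SQ learners, up to a constant factor, in both the accuracy and the size of the perturbation.

The main question left open is whether the term $\sqrt R$ in Theorem~\ref{th:pac} can be replaced by a constant. Theorem~\ref{th:lb}(b) does not rule this out, since it uses noisy labels. A second question is whether Lemma~\ref{lem:approx} extends to trees that compare real-valued features with thresholds. There, thresholds in the tails of the marginals play the role of rare bits.

\end{document}
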